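\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\nabla\!\cdot\!}

\title{Regularity up to the initial time\\ for congestion-penalized Mean Field Games:\\ a trace theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order variational Mean Field Games on the torus, with quadratic Hamiltonian, congestion penalization $m^q/q$ ($q>1$), a $C^{1,1}$ final cost and a bounded initial density $m_0$. It is known that $\nabla m^{q/2}$ is square integrable away from $t=0$. We prove that it is square integrable up to $t=0$ if and only if $m_0^{(q+1)/4}\in H^{1/2}$, under one assumption on the size of $m_0$: it must be comparable to a function whose square root belongs to $H^{s'}$ for some $s'>1/2$. This covers all densities bounded from below, and those which vanish like a power of the distance to a smooth boundary. Under a similar assumption, estimates weighted in time characterize $H^s$ regularity for $0<s<1/2$.
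\end{abstract}

\section{Introduction}

Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, model a crowd of rational agents, each reacting to the distribution of all the others. When the motion is deterministic and the agents dislike crowded places, the equilibrium solves a convex problem (see \cite{Car,BCS}). We deal with
\begin{equation}\label{P}
\min\left\{\int_0^T\!\!\int_{\T}\Big(\frac12 m|v|^2+\frac{m^q}q\Big)+\int_{\T}\Psi m_T\;:\;\partial_tm+\dv(mv)=0,\ m|_{t=0}=m_0\right\},
\end{equation}
where $q>1$, $\Psi\in C^{1,1}(\T)$ and $m_0$ is a bounded probability density. These assumptions are in force throughout the paper.

Using a duality argument which goes back to Brenier \cite{Br}, Prosinski and Santambrogio \cite{PS} proved that $J(m):=m^{q/2}$ belongs to $H^1_{loc}((0,T]\times\T)$. They require no regularity of $m_0$, and their estimate does not reach $t=0$. Later works reach it by assuming two derivatives of the datum. Graber and M\'esz\'aros \cite{GM} obtain $\nabla J(m)\in L^2((0,T)\times\T)$ for $m_0\in W^{2,\infty}$, and their work with Silva and Tonon \cite{GMST} does so in the planning problem for data in $W^{2,1}$. Both papers allow more general Hamiltonians than ours. In dimension one, the analogous estimate of \cite{MM} also depends on $\|m_0''\|_{L^1}$; for finer results on one-dimensional free boundaries we refer to \cite{CMP,Mu2}.

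We ask \emph{which} initial densities make this estimate hold up to $t=0$. We are not aware of any earlier necessary condition, or of a sufficient one with about half a derivative. In the model case where $m_0$ is bounded from below by a positive constant, the answer is, in every dimension and without smallness,
$$\nabla J(m)\in L^2((0,T)\times\T)\quad\Longleftrightarrow\quad m_0\in H^{1/2}(\T).$$
In the presence of vacuum, one specific power of $m_0$ must be used. Fix $0<s\le\frac12$ and suppose:
\begin{description}
\item[(Hprof) --] there are $\Lambda\ge1$, $s'\in(s,1)$ and a function $\rho$ such that $m_0\le\rho\le\Lambda m_0$ and $\sqrt\rho\in H^{s'}(\T)$.
\end{description}
Under this assumption we prove (Theorem \ref{main}) that
$$\int_0^T\!\!\int_{\T}t^{1-2s}|\nabla J(m)|^2<\infty\quad\Longleftrightarrow\quad m_0^{(1+s(q-1))/2}\in H^s(\T).$$
For $s=\frac12$ the power is $(q+1)/4$, and both conditions are also equivalent to the Lipschitz continuity in time of the entropy.

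Assumption (Hprof) only concerns the order of magnitude of $m_0$: it is unchanged if $m_0$ is multiplied by any measurable function with values in $[\frac12,2]$. It holds if $m_0$ is bounded from below, and also if $m_0$ is comparable to $\mathrm{dist}(\cdot,\T\setminus U)^a$ for a smooth open set $U$ and any $a>0$. For $s<\frac12$ it holds if $m_0$ is comparable to $\mathbf 1_U$. Taking $\rho=m_0$, we find that $\sqrt{m_0}\in H^{s'}$ with $s'>\frac12$ is enough for the unweighted estimate, with no condition on the vacuum. We do not know whether (Hprof) can be dropped from the equivalence.

Our starting point is the displacement convexity computation of Gomes and Seneci \cite{GS} (see also \cite{LS,Po}), and our model is the classical trace method \cite{LP}. That method does not apply directly, because the time derivative is only controlled along a flow whose velocity is not known to be bounded. Sections \ref{SecMod} and \ref{SecPrel} collect the tools. Sufficiency is proved in Section \ref{SecSuff} and necessity in Section \ref{SecNec}.

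\section{The variational problem and its smooth approximations}\label{SecMod}

Problem \eqref{P} has a unique solution $(m,mv)$, and $t\mapsto m_t$ is weakly continuous \cite{Car,PS}. We approximate it through the system
\begin{equation}\label{MFG}
\begin{cases}
-\partial_tu+\frac12|\nabla u|^2=p:=m^{q-1}+\ve\log m,\\
\partial_tm+\dv(mv)=0,\qquad v=-\nabla u,\\
m|_{t=0}=m_0,\qquad u_T=\Psi+\ve\log m_T,
\end{cases}\qquad 0<\ve\le1.
\end{equation}
If $\Psi$ and $m_0$ are smooth and $m_0>0$, a theorem of Mu\~noz \cite[Theorem 1.1]{Mu}, based on an idea of P.-L. Lions, gives a solution with $u\in C^3$, $m\in C^2$ and $m>0$ on $[0,T]\times\T$. We call it a \emph{smooth solution}.

Constants $C$ may depend on $d,q,T,s$ and on upper bounds for $\|\Psi\|_{C^{1,1}}$ and $\|m_0\|_\infty$. When (Hprof) is assumed, they may also depend on $\Lambda$, $s'$ and $\|\sqrt\rho\|_{H^{s'}}$. They never depend on $\ve$. We write $\approx$ for two-sided bounds with such constants, and $\Delta_hf=f(\cdot+h)-f$. We fix a mollifier $\eta$ supported in the unit ball, with $\sqrt\eta$ smooth, and set $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$.

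For a smooth solution, let $X_t$ be the flow of $v$, lifted to $\R^d$. Set $D_t=\partial_t+v\cdot\nabla$ and
$$c(m)^2=(q-1)m^{q-1}+\ve,\qquad\lambda^2=|\nabla v|^2+c^2|\nabla\log m|^2,\qquad e(t)=\int m\lambda^2\,dx.$$
The equations give $D_t\log m=-\dv v$ and $D_tv=\nabla p=c^2\nabla\log m$. Hence
\begin{equation}\label{rates}
|D_t\log m|\le\sqrt d\,\lambda,\qquad|D_tv|\le c\lambda,\qquad|\nabla J(m)|^2\le Cm\lambda^2.
\end{equation}
For a function $A$ and a vector field $F$, commuting $D_t$ with the divergence gives
\begin{equation}\label{master}
\frac d{dt}\int A\,\dv F=\int(D_tA+A\,\dv v)\,\dv F-\nabla A\cdot D_tF-A\,\mathrm{tr}(\nabla v\nabla F).
\end{equation}
Since $\nabla v$ is symmetric, the choice $A=m\phi$, $F=v$ yields
\begin{equation}\label{local}
\frac d{dt}\int m\phi\,\dv v=-\int m\phi\lambda^2+\int m\,(D_t\phi\,\dv v-\nabla\phi\cdot\nabla p).
\end{equation}
We denote the entropy by $S(t)=\int m_t\log m_t$. The first lemma is essentially contained in \cite{GS,LS}.

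\begin{lemma}\label{basic}
Smooth solutions satisfy $m\le C$, $S''=e$, $S'\le C$ and $\int_0^Tt\,e(t)\,dt\le C$.
\end{lemma}
\begin{proof}
For $k>1$ let $Y=\int m^k$, so that $Y'=(1-k)\int m^k\,\dv v$. By \eqref{master},
$$Y''\ge(k-1)^2\int m^k(\dv v)^2\ge (Y')^2/Y.$$
Thus $\log Y$ is convex. At $t=T$ we have $\int m^k\Delta\log m\le0$, so $(\log Y)'\le(k-1)\|\Delta\Psi\|_\infty$ at that time, and hence at all times. Letting $k\to\infty$ bounds $m$.

Next, $S'=-\int m\,\dv v$, and \eqref{local} with $\phi=1$ gives $S''=e$. As before, $S'(T)\le\|\Delta\Psi\|_\infty$. Finally, $\int_0^Tte=TS'(T)-S(T)+S(0)\le C$.
\end{proof}

In place of a bound on $v$, we will use the following estimate.

\begin{lemma}\label{moments}
For every $k>2$, smooth solutions satisfy
$$\sup_t\int m|v|^k\,dx+\int_0^T\!\!\int t(T-t)\,m|v|^k\lambda^2\le C_k.$$
\end{lemma}
\begin{proof}
We first prove that $\iint m|v|^k\le C_k$. By the Hamilton--Jacobi equation, each trajectory $t\mapsto X_t(x)$ minimizes $\int(\frac12|\dot\xi|^2+p(t,\xi))\,dt$ between any two of its points. Set $\pi(t)=\sup p-p(t,X_t)$, so that $0\le\pi\le C+|\log m(t,X_t)|$. We compare the trajectory with its chord on an interval $I$, and with a shortest segment in $\T$ on $[0,T]$. This gives
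$$\int_I\Big|\dot X-\fint_I\dot X\Big|^2\le2\int_I\pi,\qquad\int_0^T|\dot X|^2\le C+2\int_0^T\pi.$$
The sharp maximal function of $\dot X$ is therefore bounded by $(2\mathcal M\pi)^{1/2}$, where $\mathcal M$ is the Hardy--Littlewood operator. The Fefferman--Stein inequality $\|f-\fint f\|_{L^k}\le C_k\|f^\#\|_{L^k}$ on an interval \cite{FS} gives $\int_0^T|\dot X|^k\le C_k(1+\int_0^T\pi^{k/2})$. We integrate against $m_0$ and use that $m|\log m|^{k/2}$ is bounded.

Now let $\alpha=1-\frac1{2d}$ and, for $R\ge1$,
$$h(v)=(R^2+|v|^2)^{k/2},\qquad A=m^\alpha h(v),\qquad Z(t)=\int A\,dx.$$
With $B(m)=\int_0^mz^{\alpha-1}c(z)^2dz\le2m^\alpha c(m)^2$, we have
$$Z'=(1-\alpha)\int A\,\dv v-\int B(m)\,\dv\big((\nabla h)(v)\big).$$
Apply \eqref{master} to both terms. Since $c\le C$, $|\nabla h|\le C_kh/R$ and $|D^2h|\le C_kh/R^2$,
$$Z''\le(1-\alpha)\int A\Big((1-\alpha)(\dv v)^2-|\nabla v|^2-\alpha c^2|\nabla\log m|^2\Big)+\frac{C_k}R\int A\lambda^2.$$
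As $(1-\alpha)(\dv v)^2\le\frac12|\nabla v|^2$, we get $Z''\le-\frac1{8d}\int A\lambda^2$ for $R$ large. So $Z$ is concave and nonnegative, which implies
$$\sup Z\le\frac2T\int_0^TZ,\qquad\int_0^Tt(T-t)|Z''|\le2\int_0^TZ.$$
By H\"older's inequality and the first step, $\int_0^TZ\le C(\iint mh^{1/\alpha})^\alpha\le C_k$. We conclude using $m|v|^k\le CA$.
\end{proof}

\begin{lemma}\label{approx}
Let $(m,v)$ solve \eqref{P}. Let $(m^n,v^n)$ be smooth solutions with $\ve_n\to0$, final costs $\Psi*\eta_{1/n}$, and uniformly bounded initial densities $m_0^n\to m_0$ in $L^1$. Then $m^n\to m$ and $\sqrt{m^n}\,v^n\to\sqrt m\,v$ in $L^2((0,T)\times\T)$. Moreover:
\begin{enumerate}
\item[(a)] $m\le C$, and on a set $\mathcal T$ of times of full measure the entropy $S$ of $m$ coincides with a convex function, with $S'\le C$;
\item[(b)] $e_n\,dt\to S''$ in duality with $C_c((0,T))$, and $\|\nabla J(m_t)\|_2^2\,dt\le CS''$ as measures;
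\item[(c)] $m_t\to m_0$ in $L^2$ as $t\to0$ in $\mathcal T$, and $\|(m_t-m_{t'})*\eta_\ell\|_1\le C|t-t'|/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $(m^n,v^n)$ minimizes the functional in \eqref{P} with the approximate data and the additional terms $\ve_n\iint m\log m+\ve_n\int m_T\log m_T$. We build a competitor as follows. Represent $(m,v)$ by a measure on curves \cite[Theorem 8.2.1]{AGS}, and reweight the curves so that their initial density is $\min(m_0,m_0^n)$. Add agents at rest with density $(m_0^n-m_0)_+$. Then add $tz$ to each curve, with $z$ independent and uniformly distributed in a ball of small radius $a$.

The resulting density is at most an average of translates of $m_t+(m_0^n-m_0)_+$, and it is at most $Ca^{-d}$ at time $T$. Its cost therefore exceeds the minimum in \eqref{P} by at most $Ca+o(1)$. By lower semicontinuity and uniqueness, $(m^n,m^nv^n)\rightharpoonup(m,mv)$, and both $\iint(m^n)^q$ and $\iint m^n|v^n|^2$ converge to their values for $(m,v)$. With the uniform bound on $m^n$, this gives the strong convergences.

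Thus the entropies converge in $L^1(0,T)$, and (a) and (b) follow from Lemma \ref{basic} and \eqref{rates}. We also get $S(t)\le S(0)+Ct$ for a.e. $t$. Since $m_t\rightharpoonup m_0$ and $z\log z$ is uniformly convex on bounded intervals, $m_t\to m_0$ in $L^2$ along these times. The last inequality follows from the continuity equation and the bound $\int m|v|\le C$ given by Lemma \ref{moments}.
\end{proof}

\section{Preliminary results on fractional norms}\label{SecPrel}

Near a constant density, the system linearizes to $\partial_t^2m+c^2\Delta m=0$. At time $t$, the part of the crowd with density about $2^j$ should thus be smoothed at the scale $c(2^j)t$. We introduce a quantity adapted to these scales.

Fix $\beta=1-\frac s8\min(1,\frac2q)$. For $0\le\tau<1$ we use the weights
$$w_0(t)=t^{1-2s},\qquad w_\tau(t)=\min\big(t^{1-2s},\,\tau^{1-2s-\beta}t^\beta\big).$$
Each $w=w_\tau$ is concave and nondecreasing, and $w_\tau\uparrow w_0$ as $\tau\downarrow0$. Moreover $w(Lt)\le L^\beta w(t)$ for $L\ge1$. Since $\beta<1$, Minkowski's inequality gives Hardy's inequality, with a constant independent of $\tau$:
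\begin{equation}\label{hardy}
\int_0^Tw(t)\Big(\frac1t\int_0^tf\Big)^2dt\le C\int_0^Twf^2.
\end{equation}
For a function $f$ on $\T$ and $\ell,a>0$, set
$$\omega(f,\ell)^2=\fint_{|h|\le\ell}\|\Delta_hf\|_2^2\,dh,\qquad[f]_a^2=\int_0^T\frac{w(t)}{t^2}\,\omega(f,at)^2\,dt.$$
Since $\omega(f,\ell)^2\approx\sum_n\min(1,\ell|n|)^2|\hat f(n)|^2$, we have $[f]_{a'}\le C\max(1,a'/a)[f]_a$.

Choose $\chi\in C_c^\infty((\frac14,2))$ with $0\le\chi(z)\le z$, and $\chi(z)=z$ on $[\frac12,1]$. For $j\in\mathbb Z$ set $\chi_j(z)=\chi(2^{-j}z)$ and $c_j=c(2^j)$. For $f\ge0$ we define
$$N_w(f)=\sum_j2^j\,[\chi_j(f)]_{c_j}^2.$$
This depends on $\ve$ through $c_j$; when we deal with the solution of \eqref{P}, we take $\ve=0$. If $0\le z'\le z$ and $2^{i-1}<z\le2^i$, then
\begin{equation}\label{sep}
\chi_i(z)-\chi_i(z')\ge2^{-i}(z-z').
\end{equation}
On the other hand, $|\chi_j(z)-\chi_j(z')|$ is always at most $C(z-z')/z$, and it vanishes when $2^j\ge4z$. So for every fixed $\gamma>0$,
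\begin{equation}\label{point}
\sum_j2^{2\gamma j}|\chi_j(z)-\chi_j(z')|^2\approx|z^\gamma-z'^\gamma|^2.
\end{equation}

\begin{lemma}\label{norms}
(a) If $F_j$ are Lipschitz functions with $|F_j'(z)|\le A/z$ and $F_j'$ supported in $[2^j/A,2^jA]$, then $\sum_j2^j[F_j(f)]_{c_j}^2\le C_AN_w(f)$.

(b) If $\ve=0$ and $\gamma=\frac12(1+s(q-1))$, then $1+N_{w_0}(m_0)\approx1+|m_0^\gamma|_{H^s}^2$.
\end{lemma}
\begin{proof}
(a) With $z,z',i$ as in \eqref{sep}, the difference $|F_j(z)-F_j(z')|$ is at most $C_A(z-z')/z$, and it vanishes unless $2^i\ge2^j/A$. For these $i$ we have $c_j\le C_Ac_i$. Hence $[F_j(f)]_{c_j}^2\le C_A\sum_{2^i\ge2^j/A}[\chi_i(f)]_{c_i}^2$. Multiply by $2^j$ and sum.

(b) Since $\int_0^Tt^{-1-2s}\min(1,at)^2dt\approx\min(a^2,a^{2s})$, we have
$$[f]_{c_j}^2+\|f\|_2^2\approx c_j^{2s}|f|_{H^s}^2+\|f\|_2^2.$$
Now $2^jc_j^{2s}\approx2^{2\gamma j}$ and $\sum_j2^j\|\chi_j(m_0)\|_2^2\le C$. We conclude by inserting \eqref{point} in the Gagliardo seminorm.
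\end{proof}

Next we improve the function $\rho$ of (Hprof), by a standard thresholding argument. Write $I_r(\rho)=\int\rho|\nabla\log\rho|^r$. Fix $\sigma\in(2s,2s')$, with $\sigma<1$ if $s<\frac12$.

\begin{lemma}\label{profile}
If (Hprof) holds, then, after replacing $\Lambda$ by $4\Lambda$, there is $\rho$ with $m_0\le\rho\le\Lambda m_0$ and
\begin{equation}\label{tame}
I_\sigma(\rho)\le C\quad\text{if }s=\tfrac12,\qquad\qquad\|\Delta_h\rho\|_1\le C|h|^\sigma\quad\text{if }s<\tfrac12.
\end{equation}
Every $\rho\le C$ satisfying \eqref{tame} has $N_w(\rho)\le C$.
\end{lemma}
\begin{proof}
Start from the original $\rho$ and set $\theta_j=\min(1,(2^{1-j}\rho-1)_+)$. As in the upper bound of \eqref{point}, $\sum_j2^j|\theta_j|_{H^{s'}}^2\le C|\sqrt\rho|_{H^{s'}}^2$.

Fix $j$ and take a Littlewood--Paley decomposition $\theta_j=a_0+\sum_{k\ge1}a_k$, where $a_0$ is the mean. We can write $a_k=a_k*\kappa_k$ with $\|\kappa_k\|_1\le C$ and $\|\nabla\kappa_k\|_1\le C2^k$. Let
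$$b_k=a_k\mathbf 1_{\{|a_k|>\delta k^{-2}\}},\qquad f_j=a_0+\sum_kb_k*\kappa_k.$$
For a small $\delta$ independent of $j$, we have $|f_j-\theta_j|\le\frac14$. For $1\le r\le2$,
$$\|b_k\|_r^r\le Ck^2\|a_k\|_2^2\le Ck^22^{-2s'k}|\theta_j|_{H^{s'}}^2.$$
Summing in $k$ gives $\|\nabla f_j\|_\sigma^\sigma\le C|\theta_j|_{H^{s'}}^2$ if $\sigma>1$, and $\|\Delta_hf_j\|_1\le C|h|^\sigma|\theta_j|_{H^{s'}}^2$ if $\sigma<1$.

The function $g_j=\min(1,(2f_j-\frac12)_+)$ satisfies the same bounds. It equals $0$ where $\rho\le2^{j-1}$ and $1$ where $\rho\ge2^j$. Hence $\sum_j2^jg_j$ lies between $\rho$ and $4\rho$, and it satisfies \eqref{tame}. For the bound on $I_\sigma$, we use that $\nabla g_j=0$ a.e. outside $\{2^{j-1}<\rho<2^j\}$.

Finally, \eqref{tame} implies $\|\Delta_h\sqrt\rho\|_2^2\le C|h|^\sigma$. Indeed, $|\Delta_h\sqrt\rho|^2$ is at most $|\Delta_h\rho|$, and at most $|\Delta_h\rho^{1/\sigma}|^\sigma$ when $1<\sigma<2$. Since $c_j\le C$ whenever $\chi_j(\rho)\not\equiv0$, \eqref{point} gives $N_w(\rho)\le C[\sqrt\rho]_1^2\le C\int_0^Tt^{\sigma-1-2s}dt\le C$.
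\end{proof}

\section{From the initial datum to the solution}\label{SecSuff}

Let us first describe the idea for $s=\frac12$ and constant $\rho$. We want to use \eqref{local} with a function $\phi\ge1$ equal to $\rho/m_0$ at $t=0$, because the initial term then becomes $\rho\int\dv v=0$. This requires an extension of $\rho/m_0$ which is almost transported by the flow and is smooth at the scale $ct$. The flow itself is too rough for this purpose, so we use the label $x-tv$ of free transport. For general $\rho$, the initial term is handled by an estimate on volumes.

In the next three statements we consider a smooth solution, a smooth function $\rho$ with $m_0\le\rho\le\Lambda m_0$ which satisfies \eqref{tame}, and a weight $w=w_\tau$. We set $E=\int_0^Twe$.

\begin{lemma}\label{volume}
The function $\Sigma(t)=\int_{\T}\rho\log\det\nabla X_t$ satisfies $\Sigma(t)\le Ct^\kappa$, where $\kappa=1$ if $s=\frac12$, and $\kappa\in(2s,1)$ if $s<\frac12$.
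\end{lemma}
\begin{proof}
We use the displacement convexity of the entropy $H(\mu)=\int\mu\log\mu$ and the formula for its slope \cite[Sections 9.3 and 10.4]{AGS}. They give, for compactly supported densities $\mu,\nu$ on $\R^d$ of equal mass, with $\mu$ Lipschitz, for $1<r<2$ and for any transport plan $\pi$ between them,
\begin{equation}\label{hwi}
H(\mu)-H(\nu)\le I_r(\mu)^{1/r}\Big(\int|x-y|^{r'}d\pi\Big)^{1/r'},\qquad r'=\frac r{r-1}.
\end{equation}
Take $\zeta\ge0$ with $\sqrt\zeta\in C_c^\infty(\R^d)$ whose integer translates sum to $1$. Let $\mu=\rho\zeta$ and $\nu=(X_t)_\#\mu$. Then $\Sigma(t)=H(\mu)-H(\nu)$. Since $\rho\le\Lambda m_0$, Lemma \ref{moments} gives $\|X_t-\mathrm{id}\|_{L^{r'}(\mu)}\le C_rt$. If $s=\frac12$, then $I_\sigma(\mu)\le C$ and we apply \eqref{hwi} with $r=\sigma$.

If $s<\frac12$, let $\mu'=\mu*\eta_t$. Then $\|\mu-\mu'\|_1\le Ct^\sigma$, $I_1(\mu')\le Ct^{\sigma-1}$ and $I_2(\mu')\le Ct^{-2}$. By H\"older's inequality, $I_r(\mu')\le I_1(\mu')^{2-r}I_2(\mu')^{r-1}\le Ct^{\sigma(2-r)-r}$. So \eqref{hwi} gives $H(\mu')-H(\nu)\le C_rt^{\sigma(2-r)/r}$. Also $H(\mu)-H(\mu')\le C_rt^{\sigma/r}$, because $z\log z$ is $\frac1r$-H\"older on bounded intervals. We choose $r$ so close to $1$ that $\kappa=\sigma(2-r)/r>2s$.
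\end{proof}

\begin{lemma}\label{extension}
For every integer $L\ge1$ there is $\phi\in C^1([0,T]\times\T)$ with $1\le\phi\le\Lambda$, $\phi(0,\cdot)=\rho/m_0$ and
$$\mathcal D:=\int_0^Tw\int m\big(|D_t\phi|^2+c^2|\nabla\phi|^2\big)\le\frac C{L^2}E+C_L\big(1+N_w(m_0)\big).$$
\end{lemma}
\begin{proof}
Take $b\in C_c^\infty(\R)$, $b\ge0$, whose integer translates sum to $1$. Set $\vartheta_j(z)=L^{-1}b(L^{-1}(\log_2z-j))$. Then
$$\sum_j\vartheta_j=1,\qquad\sum_j|z\vartheta_j'(z)|\le C/L.$$
Let $\tilde\vartheta\in C_c^\infty((0,\infty);[0,1])$ equal $1$ on the support of $\vartheta_0$, and put
$$f_j=\tilde\vartheta(2^{-j}m_0)\,(\rho/m_0-1).$$
We can write $f_j=F(2^{-j}m_0)\tilde F(2^{-j}\rho)-\tilde\vartheta(2^{-j}m_0)$, where $F(z)=\tilde\vartheta(z)/z$, and $\tilde F\in C_c^\infty((0,\infty))$ equals $z$ on $[1,\Lambda]\cdot\mathrm{spt}\,\tilde\vartheta$. So Lemmas \ref{norms}(a) and \ref{profile} give
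\begin{equation}\label{fj}
\sum_j2^j[f_j]_{c_j}^2\le C_L\big(1+N_w(m_0)\big).
\end{equation}
Let $R=e^{\sqrt dL}\max(\mathrm{spt}\,\vartheta_0)$. Choose $K=K(L)$, independent of $j$ and $\ve$, such that
\begin{equation}\label{K}
c(z)\le Kc_j/L\qquad\text{for all }z\le2^jR.
\end{equation}
With $\ell_j=Kc_jt$ and $\Phi_j(t,\cdot)=f_j*\eta_{\ell_j}$, we define
$$\phi(t,x)=1+\sum_j\vartheta_j(m(t,x))\,\Phi_j\big(t,x-tv(t,x)\big).$$
The sum is finite, $1\le\phi\le\Lambda$, and $\phi(0,\cdot)=\rho/m_0$.

Let $b_j=|\partial_t\Phi_j|+Kc_j|\nabla\Phi_j|$. For every constant $a$,
\begin{equation}\label{bj}
b_j(t,y)\le\frac Ct\fint_{B(y,\ell_j)}|f_j-a|,\qquad\text{and in particular }\ b_j\le\frac Ct.
\end{equation}
The label $y=x-tv$ satisfies $|D_ty|=t|D_tv|\le tc\lambda$ and $|\nabla y|\le C+t\lambda$. On the support of $\vartheta_j(m)$, \eqref{K} and \eqref{bj} give $tc|\nabla\Phi_j|\le C/L$. Therefore
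\begin{equation}\label{dphi}
|D_t\phi|+c|\nabla\phi|\le\frac CL\lambda+C\bar b,\qquad\bar b:=\sum_j\vartheta_j(m)\,b_j(t,x-tv).
\end{equation}

It remains to estimate $\int m\bar b^2=\int m_0(x)\,\bar b(t,X_t(x))^2dx$. We split the pairs $(t,x)$ according to the size of
$$\Theta(t,x)=\int_0^t\lambda(t',X_{t'}(x))\,dt'.$$
If $\Theta>L$, then $\bar b\le C/t\le C\Theta/(Lt)$. By \eqref{hardy} along each trajectory, these pairs contribute at most $CE/L^2$ to $\int_0^Tw\int m\bar b^2$.

Suppose that $\Theta\le L$ and $\vartheta_j(m(t,X_t))\ne0$. By \eqref{rates}, $m(t',X_{t'})\le2^jR$ for all $t'\le t$. In particular $m_0(x)\le2^jR$. By \eqref{K}, the label $y=X_t-t\dot X_t$ satisfies
$$|y-x|=\Big|\int_0^tt'\ddot X_{t'}\,dt'\Big|\le t\,\frac{Kc_j}L\,\Theta\le\ell_j.$$
Taking $a=f_j(x)$ in \eqref{bj}, we get
$$m_0(x)\,b_j(t,y)^2\le\frac{C_L2^j}{t^2}\fint_{B(x,2\ell_j)}|f_j-f_j(x)|^2.$$
By Jensen's inequality in $j$, these pairs contribute at most $C_L\sum_j2^j[f_j]_{2Kc_j}^2$. We conclude using \eqref{fj} and \eqref{dphi}.
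\end{proof}

\begin{proposition}\label{smoothsuff}
We have $E\le C(1+N_w(m_0))$, with $C$ independent of $\tau$.
\end{proposition}
\begin{proof}
By monotone convergence we may suppose $\tau>0$, so that $w(0)=0$. Take $\phi$ from Lemma \ref{extension} and let $M(t)=\int m\phi\,\dv v$. By Lemma \ref{basic} there is $t_1\in[T/2,T]$ with $e(t_1)\le C$, and hence $|M(t_1)|\le C$. Also $\int_{t_1}^Twe\le C$. Multiply \eqref{local} by $w$ and integrate over $(0,t_1)$. Since $\phi\ge1$,
$$E\le C+C\sqrt{\mathcal DE}+\int_0^{t_1}w'M.$$
In Lagrangian coordinates,
$$M(t)=\Sigma'(t)+\int m_0(x)\big(\phi(t,X_t)-\phi(0,x)\big)(\dv v)(t,X_t)\,dx.$$
We have $w'\le w/t$ and $|\phi(t,X_t)-\phi(0,x)|\le\int_0^t|D_t\phi|$. So, by \eqref{hardy}, the second term contributes at most $C\sqrt{\mathcal DE}$.

For the first term, note that $w'\mathbf 1_{(0,t_1)}$ is nonnegative and nonincreasing. It is thus a superposition of functions $\mathbf 1_{(0,t)}$, and Lemma \ref{volume} gives
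$$\int_0^{t_1}w'\Sigma'\le C\int_0^{t_1}w'(t)\,t^{\kappa-1}dt\le C.$$
In the last step we used $w\le1$ if $s=\frac12$, and $w'\le t^{-2s}$ with $\kappa>2s$ otherwise.

Hence $E\le C(1+\mathcal D)$, with $C$ independent of $L$. As $E$ is finite, it is enough to choose $L$ large.
\end{proof}

We return to the solution of \eqref{P}, and set
$$E_w=\int_{(0,T)}w\,dS'',\qquad\mathcal J_w=\int_0^Tw\,\|\nabla J(m_t)\|_2^2\,dt.$$
Lemma \ref{approx}(b) gives $\mathcal J_w\le CE_w$.

\begin{theorem}\label{suff}
If (Hprof) holds, then $E_w\le C(1+N_w(m_0))$ for every $w=w_\tau$, with $C$ independent of $\tau$.
\end{theorem}
\begin{proof}
Suppose that $N_w(m_0)<\infty$, and take $\rho$ from Lemma \ref{profile}. For small $\delta$, let
$$m_0^\delta=\max(m_0,\delta)/Z,\qquad\rho^\delta=\max(\rho,\delta)/Z,$$
where $Z\in[1,2]$ normalizes the mass of $m_0^\delta$. By Lemma \ref{norms}(a), $N_w(m_0^\delta)\le CN_w(m_0)$. Now convolve both functions with $\eta_\ell$. Truncation and convolution preserve the inequalities $m_0\le\rho\le\Lambda m_0$ and the bound \eqref{tame}.

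For fixed $\delta$, only finitely many indices $j$ matter, and \eqref{sep} shows that $[m_0^\delta]_1<\infty$. The convolutions converge to $m_0^\delta$ in this seminorm. Since the $\chi_j$ are Lipschitz, generalized dominated convergence gives $N_w(m_0^\delta*\eta_\ell)\to N_w(m_0^\delta)$ as $\ell\to0$. Finally, if $\ve$ is small in terms of $\delta$, the relevant $c_j$ are at most twice their values for $\ve=0$.

Choosing $\delta$, $\ell$ and $\ve$ in this order, we obtain a sequence as in Lemma \ref{approx}. By Proposition \ref{smoothsuff}, it satisfies
\begin{equation}\label{seq}
\int_0^Twe_n\le C(1+N_w(m_0)).
\end{equation}
Lemma \ref{approx}(b) allows us to pass to the limit.
\end{proof}

\section{From the solution to the initial datum}\label{SecNec}

For the converse, we cut the space of states $(m,v)$ into cells. On each cell the velocity is close to a constant vector, and the usual trace argument works in the frame moving with that vector. We take cells which are much wider than $c$ in the velocity variable. This puts a small factor in front of $E_w$, and will allow us to conclude from a bound on $\nabla J(m)$ alone.

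\begin{proposition}\label{trace}
For every $w=w_\tau$ and $L\ge1$, and without assuming (Hprof),
$$N_w(m_0)\le CL^{\beta-1}\big(E_w+L^2\mathcal J_w\big).$$
\end{proposition}
\begin{proof}
Take $\psi\in C_c^\infty(\R^d)$ with $\sum_{k\in\mathbb Z^d}\psi(\cdot-k)^2=1$. With $c_j$ computed for $\ve=0$, set
$$v_{jk}=Lc_jk,\qquad\psi_{jk}(v)=\psi\Big(\frac{v-v_{jk}}{Lc_j}\Big),\qquad f_{jk}=\chi_j(m)\psi_{jk}(v).$$
We define $R_{jk}$ and $R_{jk}'$ by
\begin{align*}
(\partial_t+v_{jk}\cdot\nabla)f_{jk}&=\psi_{jk}(v)\,(v_{jk}-v)\cdot\nabla\chi_j(m)+R_{jk},\\
\nabla f_{jk}&=\psi_{jk}(v)\,\nabla\chi_j(m)+R_{jk}'.
\end{align*}

Consider first a smooth solution with $\ve\le c_j^2$. Then $R_{jk}'=\chi_j(m)\nabla[\psi_{jk}(v)]$ and $R_{jk}=D_tf_{jk}+(v_{jk}-v)\cdot R_{jk}'$. By \eqref{rates},
$$|R_{jk}|+Lc_j|R_{jk}'|\le C\lambda\,\mathbf 1_{\{m\in\mathrm{spt}\,\chi_j,\ v\in\mathrm{spt}\,\psi_{jk}\}},$$
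and these sets have bounded overlap.

Now take a sequence as in Lemma \ref{approx}. Along a subsequence, $m^n\to m$ a.e. and $v^n\to v$ a.e. on $\{m>0\}$. Locally in $t>0$, the gradients $\nabla\chi_j(m^n)$ converge weakly in $L^2$. Their coefficients in the two identities above, multiplied by a cut-off in $m^n$ equal to $1$ on $\mathrm{spt}\,\chi_j$, converge boundedly a.e. Hence the functions $f_{jk}$ built on the solution of \eqref{P} belong to $H^1_{loc}((0,T]\times\T)$. By lower semicontinuity, applied to finite sets of indices,
$$\sum_{j,k}2^j\int_0^Tw\int\big(|R_{jk}|^2+L^2c_j^2|R_{jk}'|^2\big)\le CE_w.$$
Define
$$\Gamma_j(t)^2=\sum_k\Big(\|(\partial_t+v_{jk}\cdot\nabla)f_{jk}\|_2^2+L^2c_j^2\|\nabla f_{jk}\|_2^2\Big).$$
Since $\sum_j2^jc_j^2|\nabla\chi_j(m)|^2\le C|\nabla J(m)|^2$, we obtain
\begin{equation}\label{Gamma}
\sum_j2^j\int_0^Tw\,\Gamma_j^2\le C(E_w+L^2\mathcal J_w).
\end{equation}

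Integrating along lines with velocity $v_{jk}$, we have for a.e. $t_0<t$ and all $h$
$$\|\Delta_hf_{jk}(t_0)\|_2\le|h|\,\|\nabla f_{jk}(t)\|_2+2\int_{t_0}^t\|(\partial_t+v_{jk}\cdot\nabla)f_{jk}\|_2.$$
Since $\chi_j(m)$ is the $\ell^2$ norm of $(f_{jk})_k$, we also have $|\Delta_h\chi_j(m)|^2\le\sum_k|\Delta_hf_{jk}|^2$. Take $\ell^2$ norms in $k$ and let $t_0\to0$, using Lemma \ref{approx}(c). This gives
$$\omega\big(\chi_j(m_0),Lc_jt\big)\le t\,\Gamma_j(t)+2\int_0^t\Gamma_j.$$
A change of variables and \eqref{hardy} now yield
$$[\chi_j(m_0)]_{c_j}^2=\frac1L\int_0^{T/L}\frac{w(Lt)}{t^2}\,\omega\big(\chi_j(m_0),Lc_jt\big)^2dt\le CL^{\beta-1}\int_0^Tw\,\Gamma_j^2.$$
We conclude with \eqref{Gamma}.
\end{proof}

To absorb $E_w$ we must know that it is finite. This is the reason for introducing the weights $w_\tau$.

\begin{lemma}\label{finite}
If $\mathcal J_{w_0}<\infty$, then $E_{w_\tau}<\infty$ for every $\tau>0$.
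\end{lemma}
\begin{proof}
In this proof, constants also depend on $\mathcal J_{w_0}$. Choose $t_n\in\mathcal T\cap[4^{-n}T/2,4^{-n}T]$ with $\|\nabla J(m_{t_n})\|_2\le Ct_n^{s-1}$, and let $a=\min(1,2/q)$. Since $m$ is a bounded $a$-H\"older function of $J(m)$,
$$\|m_{t_n}-m_{t_n}*\eta_\ell\|_1\le C(\ell\,t_n^{s-1})^a.$$
Use this at $t_n$ and $t_{n-1}$, together with Lemma \ref{approx}(c), for $\ell=t_n^{1-s/2}$. We get $\|m_{t_n}-m_{t_{n-1}}\|_1\le Ct_n^{as/2}$, and so $|S(t_n)-S(t_{n-1})|\le Ct_n^{as/4}$.

By convexity, $S'\ge-Ct_n^{as/4-1}$ on $(t_{n-1},T)$. Since $S'\le C$, it follows that $S''((t,T))\le Ct^{as/4-1}$. As $\beta=1-as/8$, the function $t^\beta$ is integrable with respect to $S''$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $q>1$, $0<s\le\frac12$ and $\gamma=\frac12(1+s(q-1))$. Let $\Psi\in C^{1,1}(\T)$, let $m_0$ be a bounded probability density, and let $m$ solve \eqref{P}. Consider the conditions
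$$\text{(i) }\int_0^T\!\!\int t^{1-2s}|\nabla m^{q/2}|^2<\infty,\qquad\text{(ii) }|m_0^\gamma|_{H^s}^2<\infty,\qquad\text{(iii) }\int_{(0,T)}t^{1-2s}dS''<\infty.$$
Condition (iii) implies (i) and (ii). If (Hprof) holds, the three conditions are equivalent, and the three quantities, each increased by $1$, are comparable.
\end{theorem}
\begin{proof}
We know that $\mathcal J_{w_0}\le CE_{w_0}$. Proposition \ref{trace} with $L=1$ then gives $N_{w_0}(m_0)\le CE_{w_0}$. By Lemma \ref{norms}(b), this proves the first assertion.

Assume (Hprof). Theorem \ref{suff} gives $E_{w_0}\le C(1+N_{w_0}(m_0))$, so it only remains to bound $E_{w_0}$ in terms of $\mathcal J_{w_0}$. Suppose that $\mathcal J_{w_0}<\infty$. By Theorem \ref{suff} and Proposition \ref{trace},
$$E_{w_\tau}\le C+CL^{\beta-1}E_{w_\tau}+CL^{\beta+1}\mathcal J_{w_0},$$
with $C$ independent of $\tau$ and $L$. For $\tau>0$ the left-hand side is finite by Lemma \ref{finite}. Choose $L$ so large that $CL^{\beta-1}\le\frac12$, absorb, and let $\tau\to0$. We obtain $E_{w_0}\le C(1+\mathcal J_{w_0})$.
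\end{proof}

For $s=\frac12$, condition (iii) says that $S'$ is bounded. In this case we also get information on the time derivative.

\begin{corollary}
Suppose that (Hprof) holds with $s=\frac12$ and that $m_0^{(q+1)/4}\in H^{1/2}$. Then $t^\delta\partial_tJ(m)\in L^2((0,T)\times\T)$ for every $\delta>0$. In particular $J(m)\in W^{1,r}((0,T)\times\T)$ for every $r<2$.
\end{corollary}
\begin{proof}
On $[T/2,T]$ we use \cite{PS}. On $(0,T/2)$, consider the sequence in \eqref{seq} with $w=1$. Along it, $\iint m\lambda^2\le C$ and $|\partial_tJ(m)|^2\le C(1+|v|^2)m\lambda^2$. By H\"older's inequality and Lemma \ref{moments}, for every $k>2$,
$$\int_0^{T/2}\!\!\int t^{2/k}m|v|^2\lambda^2\le\Big(\int_0^{T/2}\!\!\int t\,m|v|^k\lambda^2\Big)^{2/k}\Big(\iint m\lambda^2\Big)^{1-2/k}\le C_k.$$
These bounds pass to the limit. We do not claim the endpoint $\delta=0$.
\end{proof}

\begin{remark}
The power $(q+1)/4$ matters near the vacuum. Suppose that $m_0$ is proportional to $|x_1|^a(2+\sin|x_1|^{-b})$ near $\{x_1=0\}$, with $a,b>0$, and is smooth and positive elsewhere. Then (Hprof) holds with $s=\frac12$. The region $|x_1|\approx R$ contributes about $R^{2\gamma a-b}$ to $|m_0^\gamma|_{H^{1/2}}^2$. Hence $\nabla J(m)\in L^2((0,T)\times\T)$ if and only if $b<a(q+1)/2$, whatever the final cost $\Psi\in C^{1,1}$.
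\end{remark}

\begin{remark}
The theorem also locates the failure of the estimate for discontinuous data. Let $m_0$ be bounded from below and piecewise smooth, with a nonzero jump across a smooth hypersurface. Then $m_0\in H^s$ for $s<\frac12$, but $m_0\notin H^{1/2}$. So $t^\delta\nabla J(m)$ is square integrable for every $\delta>0$, while $\nabla J(m)$ is not.
\end{remark}

\end{document}
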